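# Justifications without Negative Cycles for Finite Normal Logic Programs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper gives a short proof of the existence theorem for *off-line justifications*, due to Pontelli, Son, and Elkhatib. For an answer set of a finite ground normal program, the theorem says that the truth value of each atom is explained by a graph without negative cycles. The only atoms left unexplained are those that are false, occur negated, and are undefined in the well-founded model. The proof consists of one closure argument and one integer ranking, and starts from the definitions of the semantics. It applies unchanged to partial stable models and to larger sets of false atoms taken as assumptions. The same two ingredients show that *on-line justifications* exist, and that they become off-line justifications when a computation reaches an answer set.

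## 1 Introduction

In *answer set programming (ASP)*, a problem is described by a logic program, and its solutions are read from the answer sets of that program (Gelfond and Lifschitz 1988). A solver reports which atoms are true, but a programmer often needs to know why. Pontelli, Son, and Elkhatib (2009), cited below as PSE, answer this question with a graph called an *off-line justification*. A true atom points to the body of a rule that derives it. A false atom points to literals that block all of its rules, unless it is one of a designated set of *assumptions*.

It is easy to find such a reason for each atom separately. The difficulty is to choose the reasons so that, taken together, they are not circular.

**Example 1.** Let $P_1$ be the program

```
p :- not q.        q :- u, not p.        u :- u.
a :- p, not b.     b :- not a.           c :- b.
```

In one of its answer sets, exactly $p$ and $a$ are true. We could say that $p$ is true because $q$ is false, and that $q$ is false because $p$ is true. This is a cycle through negation. It can be avoided, since $q$ also needs $u$, which cannot be derived. The similar cycle between $a$ and $b$ can only be broken by an assumption, namely that $b$ is false. □

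The central result of PSE, their Proposition 2, is that cycles through negation can always be avoided. It suffices to assume the false atoms that occur negated and are undefined in the well-founded model. The result rests on their Proposition 1: once the rules for these atoms are deleted, the answer set becomes the well-founded model. (We use the numbering of the arXiv version.)

We prove both statements, for the same class of programs, in Theorem 1. Starting from the empty set, we grow a set $X$ of true atoms. At each stage, an atom counts as false if it is assumed or lies outside the least model of the reduct w.r.t. $X$. Two facts complete the proof:

- A set at which this process stops contains the true atoms of the well-founded model. It therefore refutes every false atom that occurs negated, and so it is the whole answer set (Lemma 2).
- If each atom is explained at the first stage where it appears, then no cycle passes through a true atom (Lemma 1).

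The argument needs no program rewriting and no stage-by-stage comparison of two well-founded computations. The two lemmas also yield the on-line results of PSE, which originally had a separate proof. Section 6 identifies the ideas taken from earlier work, and the Appendix contains the proofs.

## 2 Background

### 2.1 Logic Programming Language

We fix a finite set $\mathcal A$ of ground atoms and write $\overline X$ for $\mathcal A\setminus X$. A *literal* is an atom $b$ or an expression $not\ b$. A *rule* $r$ consists of an atom $head(r)$ and a set of literals $body(r)$; we call it a rule *for* $head(r)$. The atoms occurring in the body without and with $not$ form the sets $pos(r)$ and $neg(r)$.

A *program* $P$ is a set of rules, and $NANT(P)$ is the union of the sets $neg(r)$ for $r\in P$. Thus all programs are finite, ground, and normal, as those of PSE are after grounding.

A *p-interpretation* is a pair $I=\langle I^+,I^-\rangle$ of sets of atoms. It is an *interpretation* if the two sets are disjoint, and a *complete* one if they partition $\mathcal A$. We write $I\sqsubseteq J$ for componentwise inclusion.

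The literal $b$ is *true in* $I$ if $b\in I^+$ and *false in* $I$ if $b\in I^-$. For $not\ b$ the two conditions are exchanged. A body is true in $I$ if all of its literals are.

### 2.2 Answer Set Semantics and Well-Founded Semantics

Let $V\subseteq\mathcal A$. A set $X$ is *$V$-closed* in $P$ if, for all $r\in P$,

$$pos(r)\subseteq X\ \text{ and }\ neg(r)\cap V=\emptyset\quad\Longrightarrow\quad head(r)\in X .$$

The least $V$-closed set is denoted by $L_P(V)$, or just $L(V)$. It is the least model of the reduct of $P$ w.r.t. $V$. Enlarging $V$ weakens the closure condition, so $L$ reverses inclusions. An *answer set* is a complete interpretation $M$ with $L(M^+)=M^+$.

Like PSE, we define the well-founded model by the alternating fixpoint (Van Gelder 1989). Put $K_0=L(\mathcal A)$ and $K_{i+1}=L(L(K_i))$. The sequence increases, because $K_0$ is the smallest value of $L$ and $L\circ L$ is monotone. Let $W^+$ be its limit and let $W^-=\overline{L(W^+)}$. The *well-founded model* is $WF_P=\langle W^+,W^-\rangle$.

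If $L(L(X))\subseteq X$, then $K_0\subseteq X$, and $K_i\subseteq X$ implies $K_{i+1}\subseteq X$. This gives the one property of the construction that we need.

**Observation 1.** *$W^+=L(L(W^+))$, and $W^+\subseteq X$ whenever $L(L(X))\subseteq X$.*

To treat both semantics at once, call an interpretation $M$ a *partial stable model* (Przymusinski 1990) if

$$M^+=L\big(\overline{M^-}\big)\qquad\text{and}\qquad M^-=\overline{L(M^+)} .$$

The answer sets are exactly the complete partial stable models; for them, $\overline{M^-}$ is simply $M^+$. The pair $WF_P$ is also a partial stable model, its components being disjoint by Observation 1 with $X=L(W^+)$. Taking $X=M^+$ instead shows that $WF_P\sqsubseteq M$ for every partial stable model $M$.

**Example 2.** For $P_1$ we have $K_0=\emptyset$, $K_1=K_2=\{p\}$, and $L(\{p\})=\{p,a,b,c\}$. Hence $WF_{P_1}=\langle\{p\},\{q,u\}\rangle$. The answer set of Example 1 is $M_1=\langle\{p,a\},\{q,u,b,c\}\rangle$. □

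## 3 Explanations

We first recall the graphs of PSE, and then give a condition under which they can be built without unwanted cycles.

### 3.1 Explanation Graphs and Local Explanations

The *annotated atoms* $a^+$ and $a^-$ stand for the claims that $a$ is true and that $a$ is false. The *elements* of a p-interpretation $J$ are the $a^+$ with $a\in J^+$ and the $a^-$ with $a\in J^-$.

**Definition 1 (Explanation Graph).** An *e-graph* is a directed graph with edges labeled $+$ or $-$. Its nodes are annotated atoms or the *special* nodes $assume$, $\top$, $\bot$. We require that:

1. the sinks are exactly the special nodes;
2. a node with an edge to a special node has no other outgoing edge;
3. no edge has the form $(a^+,assume,-)$, $(a^+,\bot,-)$, $(a^-,assume,+)$, or $(a^-,\top,+)$.

The *support* of a node $v$ is $\{\ell\}$ if $v$ has an edge to the special node $\ell$. Otherwise it consists of a literal $b$ for each edge $(v,b^\pm,+)$ and a literal $not\ b$ for each edge $(v,b^\pm,-)$.

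**Definition 2 (Local Consistent Explanation).** Let $v$ be an element of $J$. A *local consistent explanation (LCE)* of $v$ w.r.t. $J$ is either $\{assume\}$ or:

- if $v=a^+$, the body of a rule for $a$ that is true in $J$, written $\{\top\}$ when empty;
- if $v=a^-$, an inclusion-minimal set of literals meeting the body of every rule for $a$, all of them false in $J$, written $\{\bot\}$ when empty.

PSE also count the members of a set $U$ of assumed atoms as false in this definition. This makes no difference here, since we always have $U\subseteq J^-$.

**Definition 3 (On-line and Off-line Explanation Graphs).** Let $U\subseteq J^-$. An *on-line e-graph* of $v$ w.r.t. $J$ and $U$ is an e-graph containing $v$ in which all nodes are reachable from $v$, and the support of each annotated atom is one of its LCEs w.r.t. $J$. It is an *off-line e-graph* if, among its nodes, those with an edge to $assume$ are exactly the $a^-$ with $a\in U$.

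Such a graph is *safe* if no node $a^+$ lies on a cycle of edges labeled $+$. A cycle is *negative* if it contains an edge labeled $-$. For brevity, we call a graph *strongly safe* if it is safe and has no negative cycle.

### 3.2 From Derivations to Explanations

**Definition 4 (Derivation).** Let $J$ be a p-interpretation and $U\subseteq J^-$. A *derivation* in $J$ from $U$ is a sequence $I_0\sqsubseteq\dots\sqsubseteq I_n\sqsubseteq J$ with $I_0^+=\emptyset$ such that:

- **(D1)** for $k\ge1$, each atom of $I_k^+$ has a rule whose body is true in $I_{k-1}$;
- **(D2)** for $k\ge0$, each rule for an atom of $I_k^-\setminus U$ has a body literal that is false in $I_k$.

A true atom must rely on an earlier stage, while a false atom may rely on its own stage. This difference keeps true atoms off all cycles.

**Lemma 1.** *If $I_0,\dots,I_n$ is a derivation in $J$ from $U$, then every element of $I_n$ has a strongly safe off-line e-graph w.r.t. $J$ and $U$.*

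## 4 Off-Line Justifications

**Definition 5 (Assumptions and Justifications).** The *tentative assumptions* of a p-interpretation $J$, and the *negative reduct* of $P$ by a set $U$ of atoms, are

$$\mathcal{TA}_P(J)=\big(NANT(P)\cap J^-\big)\setminus(W^+\cup W^-),\qquad NR(P,U)=\{r\in P\mid head(r)\notin U\}.$$

For an answer set $M$, an *assumption* is a set $U\subseteq\mathcal{TA}_P(M)$ with $WF_{NR(P,U)}=M$. An *off-line justification* is a safe off-line e-graph w.r.t. $M$ and an assumption $U$.

The theorem comes from a simple way of extending a set of true atoms. Fix a partial stable model $M$ and a set $U$ with $\mathcal{TA}_P(M)\subseteq U\subseteq M^-$.

**Definition 6 (Saturation).** The set of atoms *refuted* by $X\subseteq\mathcal A$ is

$$F(X)=U\cup\overline{L(X)} .$$

A rule $r\in P$ is *enabled* at $X$ if $pos(r)\subseteq X$ and $neg(r)\subseteq F(X)$. The set $X$ is *saturated* if it contains the head of every rule enabled at $X$.

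The operator $F$ is monotone and $F(M^+)=M^-$. Moreover, $M^+$ is $\overline{M^-}$-closed. Applying enabled rules therefore never leads outside $M^+$.

**Observation 2.** *If $X\subseteq M^+$, then every rule enabled at $X$ has its head in $M^+$.*

The key lemma says that applying them cannot stop short of $M^+$ either.

**Lemma 2.** *Let $M$ be a partial stable model and $\mathcal{TA}_P(M)\subseteq U\subseteq M^-$. If $X\subseteq M^+$ is saturated, then $X=M^+$.*

We apply this lemma twice: to the set obtained by applying enabled rules from $\emptyset$, and to the true atoms of $WF_{NR(P,U)}$. The two applications give the two parts of the theorem.

**Theorem 1.** *Let $P$ be a finite ground normal program. Let $M$ be an answer set of $P$, or more generally a partial stable model, and let $\mathcal{TA}_P(M)\subseteq U\subseteq M^-$. Then:*

- *(a) every element of $M$ has a safe off-line e-graph w.r.t. $M$ and $U$ without negative cycles;*
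- *(b) $WF_{NR(P,U)}=M$.*

*In particular, if $M$ is an answer set, then $\mathcal{TA}_P(M)$ is an assumption, and every atom has an off-line justification w.r.t. $M$ and $\mathcal{TA}_P(M)$ without negative cycles.*

The last sentence is Propositions 1 and 2 of PSE. Their Proposition 2 is stated with $U=\mathcal{TA}_P(M)$ in their appendix and with $U=M^-\setminus W^-$ in their main text. Theorem 1 covers both sets. The second need not satisfy the inclusion $U\subseteq\mathcal{TA}_P(M)$ of Definition 5, but (a) and (b) give every other requirement for it.

**Example 3.** For $P_1$ and $M_1$ we have $\mathcal{TA}_{P_1}(M_1)=\{b\}$, while $M_1^-\setminus W^-=\{b,c\}$. Take $U=\{b\}$, start from $X_0=\emptyset$, and let $X_{k+1}$ collect the heads of the rules enabled at $X_k$.

| $k$ | $X_k$ | $F(X_k)$ | Edges leaving the new elements |
|---|---|---|---|
| 0 | $\emptyset$ | $\{b,q,u\}$ | $(b^-,assume,-)$, $(q^-,u^-,+)$, $(u^-,u^-,+)$ |
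| 1 | $\{p\}$ | $\{b,q,u\}$ | $(p^+,q^-,-)$ |
| 2 | $\{p,a\}$ | $\{b,q,u,c\}$ | $(a^+,p^+,+)$, $(a^+,b^-,-)$, $(c^-,b^-,+)$ |

The circular explanation of Example 1 is never chosen, because $p$ is not yet available when $q^-$ is explained. □

The theorem also gives Lemma 4.1 of PSE, and it covers assumptions smaller than $\mathcal{TA}_P(M)$, such as the minimal ones.

**Corollary 1.** *Let $M$ be an answer set of $P$.*

- *(a) Every element of $WF_P$ has a strongly safe off-line e-graph w.r.t. $M$ and $\emptyset$.*
- *(b) For every assumption $U$, every element of $M$ has an off-line justification w.r.t. $M$ and $U$ without negative cycles.*

## 5 On-Line Justifications

Theorem 1 does not depend on this section, which shows that the same lemmas cover the intermediate states of a solver. Such a state is a p-interpretation $J$, possibly incomplete or inconsistent.

A set $S$ of atoms is *unfounded* w.r.t. $I$ if every rule for an atom of $S$ has a body literal false in $I$ or a positive body atom in $S$. PSE call these sets cycles.

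**Definition 7 (Justifiable Part).** Let $D(J)\sqsubseteq J$ be the limit of the increasing sequence given by $D_0=\langle\emptyset,\emptyset\rangle$ and

$$
\begin{aligned}
D_{k+1}^+&=D_k^+\cup\{head(r)\in J^+\mid r\in P,\ body(r)\text{ is true in }D_k\},\\
D_{k+1}^-&=D_k^-\cup\mathcal{TA}_P(J)\cup\bigcup\{S\subseteq J^-\mid S\text{ is unfounded w.r.t. }D_k\}.
\end{aligned}
$$

This is the pair $\langle\Gamma(J),\Delta(J)\rangle$ of PSE. Their recursion lists separately the atoms of $J^-$ whose rules are all blocked by $D_k$. Each such atom forms an unfounded singleton, so we omit that term. It is immediate from the recursion that $D(J)$ is monotone in $J$, and that it is an interpretation whenever $J$ is.

**Proposition 1.** *Let $P$ be a finite ground normal program.*

- *(a) For every p-interpretation $J$, every element of $D(J)$ has a strongly safe off-line e-graph w.r.t. $J$ and $\mathcal{TA}_P(J)$.*
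- *(b) $D(M)=M$ for every partial stable model $M$, in particular for $WF_P$ and for every answer set.*

A *snapshot* of $J$ assigns a safe off-line e-graph to each element of $D(J)$ and an on-line e-graph to each other element of $J$, all w.r.t. $J$ and $\mathcal{TA}_P(J)$. An *on-line justification* of a computation is a sequence of snapshots of its states.

Snapshots always exist: use (a) for the elements of $D(J)$, and a single edge to $assume$ for the others. If the last state is an answer set, then by (b) and Theorem 1(b) all graphs in its snapshot are off-line justifications. This recovers Proposition 3, Lemma 5.1, and Proposition 4 of PSE.

## 6 Related Work

### 6.1 Existence of Justifications

The notions of Section 3.1, Definitions 5 and 7, and the results for answer sets and the well-founded model are due to PSE, extending Pontelli and Son (2006). Later work is surveyed by Fandinno and Schulz (2019) and by Eiter et al. (2026).

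The original proof has two parts. Proposition 1 of PSE is reached through seven auxiliary statements, including a nested induction that compares the alternating sequences of $P$ and of its negative reduct. The graphs are then built by induction along the five program transformations of Brass et al. (2001), whose termination, confluence, and correctness are imported. Positive loops need a separate construction. The on-line results use these transformations again, together with a theorem of Fages (1994) and another graph construction.

Here Lemma 2 replaces the comparison of sequences, and Lemma 1 replaces both graph constructions. Positive loops need no special case, since (D2) allows them. We keep two easy steps of the original proof, with direct arguments: $M$ remains stable in the negative reduct, and $M^+$ can be derived once the false negated atoms are known.

The second step also appears in Alviano et al. (2023, Lemma 3). They treat a richer language and a different notion of explanation, and they obtain existence by assuming *all* false atoms. Their explanations take the atoms falsified by the well-founded computation as given. Theorem 1 has to explain those atoms through the rules, and this is where negative cycles can arise.

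### 6.2 Level Mappings and the Well-Founded Semantics

Ranking atoms by the stage at which they are obtained is a standard idea. Fages (1994) used it for the true atoms of an answer set, and Hitzler and Wendt (2005, Theorem 5.2) used it for the well-founded model. Conditions (D1) and (D2) are their conditions (WFi) and (WFii), with assumptions added and one strict inequality relaxed. Lemma 1 is this idea expressed in e-graphs. Likewise, our iteration is a variant of that of Van Gelder et al. (1991), with $\overline{L(X)}$ as the unfounded set.

The shortest alternative that we can assemble from the literature applies the theorem of Hitzler and Wendt to $NR(P,U)$. It needs that theorem, the equivalence of the unfounded-set and alternating definitions of the well-founded model, the passage from levels to graphs, and all of Proposition 1 of PSE. Our proof shares the passage to graphs. The rest comes from Lemma 2, which supplies both the levels and the equation for the reduct.

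Justification theory (Denecker et al. 2015; Marynissen et al. 2020) describes the well-founded semantics by graphs whose infinite branches eventually contain only negative facts. This is the counterpart of strong safety, and it offers another route to the well-founded case through a more general framework.

## 7 Conclusion

For finite ground normal programs, the existence of justifications without negative cycles follows from one fact: when the tentative assumptions are taken as false, no proper subset of an answer set is saturated. The same fact identifies the well-founded model of the negative reduct, and shows that an on-line justification becomes an off-line one at an answer set. A natural next question is whether the argument extends to aggregates or disjunctive heads, which we have not treated.

## References

Alviano, M., Trieu, L. L., Son, T. C., and Balduccini, M. 2023. Explanations for answer set programming. arXiv:2308.15879.

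Brass, S., Dix, J., Freitag, B., and Zukowski, U. 2001. Transformation-based bottom-up computation of the well-founded model. *Theory and Practice of Logic Programming* 1(5). arXiv:cs/0011013.

Denecker, M., Brewka, G., and Strass, H. 2015. A formal theory of justifications. In *Proc. LPNMR*.

Eiter, T., Geibinger, T., and Saribatur, Z. G. 2026. An XAI view on explainable ASP: Methods, systems, and perspectives. arXiv:2601.14764.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1.

Fandinno, J. and Schulz, C. 2019. Answering the "why" in answer set programming: A survey of explanation approaches. *Theory and Practice of Logic Programming* 19(2). arXiv:1809.08034.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP*.

Hitzler, P. and Wendt, M. 2005. A uniform approach to logic programming semantics. *Theory and Practice of Logic Programming* 5(1–2). arXiv:cs/0210027.

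Marynissen, S., Bogaerts, B., and Denecker, M. 2020. Exploiting game theory for analysing justifications. *Theory and Practice of Logic Programming* 20(6). arXiv:2008.01609.

Pontelli, E. and Son, T. C. 2006. Justifications for logic programs under answer set semantics. In *Proc. ICLP*.

Pontelli, E., Son, T. C., and Elkhatib, O. 2009. Justifications for logic programs under answer set semantics. *Theory and Practice of Logic Programming* 9(1). arXiv:0812.0790.

Przymusinski, T. 1990. The well-founded semantics coincides with the three-valued stable semantics. *Fundamenta Informaticae* 13(4).

Van Gelder, A. 1989. The alternating fixpoint of logic programs with negation. In *Proc. PODS*.

Van Gelder, A., Ross, K. A., and Schlipf, J. S. 1991. The well-founded semantics for general logic programs. *Journal of the ACM* 38(3).

## Appendix: Proofs

The first three proofs establish the main theorem. The last two derive its consequences.

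### Proof of Lemma 1

*Lemma 1. If $I_0,\dots,I_n$ is a derivation in $J$ from $U$, then every element of $I_n$ has a strongly safe off-line e-graph w.r.t. $J$ and $U$.*

**Proof.** The *rank* of an element of $I_n$ is the least $k$ for which it is an element of $I_k$. Give each element of rank $k$ the following outgoing edges.

- For $a^+$, we have $k\geq1$, so (D1) provides a rule $r$ for $a$ whose body is true in $I_{k-1}$. Add $(a^+,b^+,+)$ for $b\in pos(r)$ and $(a^+,c^-,-)$ for $c\in neg(r)$. If the body is empty, add $(a^+,\top,+)$.
- For $a^-$ with $a\in U$, add $(a^-,assume,-)$.
- For $a^-$ with $a\notin U$, the literals false in $I_k$ meet the body of every rule for $a$, by (D2). Choose a minimal subset $S$ of them that still does so. Add $(a^-,b^-,+)$ for each atom $b\in S$ and $(a^-,c^+,-)$ for each $not\ c\in S$. If $S$ is empty, add $(a^-,\bot,-)$.

Since $I_n\sqsubseteq J$, each support is an LCE w.r.t. $J$. Hence the part of this graph reachable from an element is an off-line e-graph of that element w.r.t. $J$ and $U$.

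Along edges between annotated atoms, the rank never increases, and it strictly decreases on leaving a node $a^+$. So no cycle contains a node $a^+$. All edges between nodes of the form $a^-$ are labeled $+$, so no cycle is negative. □

### Proof of Lemma 2

*Lemma 2. Let $M$ be a partial stable model and $\mathcal{TA}_P(M)\subseteq U\subseteq M^-$. If $X\subseteq M^+$ is saturated, then $X=M^+$.*

**Proof.** Since $\overline{L(X)}\subseteq F(X)$, saturation makes $X$ an $L(X)$-closed set. Thus $L(L(X))\subseteq X$, and Observation 1 gives $W^+\subseteq X$. Consequently,

$$W^-=\overline{L(W^+)}\subseteq\overline{L(X)}\subseteq F(X).$$

An atom of $NANT(P)\cap M^-$ is not in $W^+$, because $W^+\subseteq M^+$. It therefore lies in $W^-$ or in $\mathcal{TA}_P(M)\subseteq U$, and in both cases it lies in $F(X)$.

So every rule with $pos(r)\subseteq X$ and $neg(r)\subseteq M^-$ is enabled at $X$. By saturation, $X$ is $\overline{M^-}$-closed, and $M^+=L(\overline{M^-})\subseteq X$. □

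### Proof of Theorem 1

*Theorem 1. Let $M$ be a partial stable model and $\mathcal{TA}_P(M)\subseteq U\subseteq M^-$. Then (a) every element of $M$ has a strongly safe off-line e-graph w.r.t. $M$ and $U$, and (b) $WF_{NR(P,U)}=M$.*

**Proof of (a).** Let $X_0=\emptyset$, and let $X_{k+1}$ be the set of heads of the rules enabled at $X_k$. The sequence increases because $F$ is monotone, and it stays inside $M^+$ by Observation 2. Its limit $X_n$ is saturated, so $X_n=M^+$ by Lemma 2.

The pairs $I_k=\langle X_k,F(X_k)\rangle$ thus increase to $I_n=M$, and they satisfy (D1) by construction. For (D2), let $head(r)\in F(X_k)\setminus U$. Then $head(r)$ lies outside the $X_k$-closed set $L(X_k)$. Hence $pos(r)$ meets $\overline{L(X_k)}\subseteq F(X_k)$, or $neg(r)$ meets $X_k$. In both cases a body literal of $r$ is false in $I_k$. Lemma 1 now applies. □

**Proof of (b).** Put $Q=NR(P,U)$. The symbols $L$ and $F$, and the notions of Definition 6, continue to refer to $P$. For every $V$, the set $L(V)\setminus U$ is $V$-closed in $Q$, so

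$$L_Q(V)\subseteq L(V)\setminus U=\overline{F(V)}. \tag{1}$$

If $L(V)\cap U=\emptyset$, then $L_Q(V)=L(V)$. Indeed, a rule of $P$ with $pos(r)\subseteq L_Q(V)$ and $neg(r)\cap V=\emptyset$ has its head in $L(V)$, and so belongs to $Q$; hence $L_Q(V)$ is $V$-closed in $P$. This applies to $V=M^+$ and to $V=\overline{M^-}$. Therefore $M$ is a partial stable model of $Q$, and the set $Y=WF_Q^+$ is contained in $M^+$.

Let $r$ be enabled at $Y$. Its head is in $M^+$ by Observation 2, so $r\in Q$. By (1), $neg(r)\cap L_Q(Y)=\emptyset$. Since $Y=L_Q(L_Q(Y))$ is $L_Q(Y)$-closed in $Q$, it contains $head(r)$.

Thus $Y$ is saturated, and Lemma 2 gives $Y=M^+$. Finally, $WF_Q^-=\overline{L_Q(M^+)}=M^-$. □

### Proof of Corollary 1

**Proof of (a).** Apply Theorem 1(a) to the partial stable model $WF_P$, with $U=\mathcal{TA}_P(WF_P)=\emptyset$. Since $WF_P\sqsubseteq M$, an LCE w.r.t. $WF_P$ is also an LCE w.r.t. $M$. □

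**Proof of (b).** Let $Q=NR(P,U)$. Then $M=WF_Q$, so $\mathcal{TA}_Q(M)=\emptyset\subseteq U\subseteq M^-$. Apply Theorem 1(a) to $Q$, $M$, and $U$. The resulting graphs are also off-line e-graphs for $P$, because atoms of $U$ point to $assume$ and all other atoms have the same rules in $P$ and $Q$. □

### Proof of Proposition 1

**Proof of (a).** An atom enters $D_k^+$ through a rule whose body is true at the preceding stage, and that body stays true afterwards. This gives (D1). An atom of $D_k^-\setminus\mathcal{TA}_P(J)$ lies in a set $S\subseteq D_k^-$ that is unfounded w.r.t. an earlier stage. Each of its rules therefore has a body literal false in $D_k$, which gives (D2). So the stages $D_k$ form a derivation in $J$ from $\mathcal{TA}_P(J)$, and Lemma 1 applies. □

**Proof of (b).** Put $U=\mathcal{TA}_P(M)$ and $X=D(M)^+\subseteq M^+$. Since $L(X)$ is $X$-closed, the set $\overline{L(X)}$ is unfounded w.r.t. $D(M)$. It is also contained in $\overline{L(M^+)}=M^-$. As $D(M)$ is a fixpoint of the recursion in Definition 7, we obtain $F(X)\subseteq D(M)^-$.

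A rule enabled at $X$ therefore has its body true in $D(M)$. Its head is in $M^+$ by Observation 2, and hence in $X$. Lemma 2 gives $X=M^+$, and then $M^-=F(X)\subseteq D(M)^-\subseteq M^-$. □
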